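# Two-sample testing in high dimensions without the screening assumption

Claude

*Autonomous unpublished manuscript*

**Summary.** We study the restricted log-likelihood-ratio statistic of Städler and Mukherjee (2017), whose null distribution was derived under the assumption that the selected models contain every non-zero parameter. We remove this screening assumption. For identically distributed groups and arbitrary active sets of total size $d=o(n^{1/2})$, the distribution of the statistic given the pooled data is approximated by an explicit non-central weighted sum of $\chi^2$-variables. This yields asymptotically exact $p$-values without resampling. We also give necessary and sufficient conditions for the original, central approximation to be correct or conservative. With lasso screening and a large penalty, an irrepresentable condition decides whether it is conservative. With tenfold cross-validation, its type I error can tend to 1, even for the design used in the original simulations.

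*Keywords*: Data splitting; Differential network; Differential regression; Model misspecification; Non-nested hypotheses; Permutation distribution; Screening

## 1. Introduction

Suppose that two groups of observations follow a model $f(y|x;\theta)$ with high dimensional parameters $\theta^{(1)}$ and $\theta^{(2)}$, and that we wish to test

$$H_0:\theta^{(1)}=\theta^{(2)}\quad\text{against}\quad H_A:\theta^{(1)}\ne\theta^{(2)}.$$

Städler and Mukherjee (2017), henceforth SM, use half of the data to select three active sets, one for each group and one for the pooled sample. On the other half they compare the resulting non-nested models by a likelihood ratio.

Their theorem 1 approximates the null distribution of this statistic by a weighted sum of central $\chi^2$-variables. It treats the active sets as non-random. It requires their total size $d$ to satisfy $d^5/n\to0$, imposes growth conditions on the weights and assumes *screening*: each active set must contain the support of the true parameter.

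Screening excludes small non-zero coefficients, which the null hypothesis allows. SM identified this as a limitation. They observed in simulations that their $p$-values were conservative when screening failed, and they asked when this can be expected. Our contribution has three parts.

(a) **A null distribution without screening.** Missed parameters introduce unknown non-centralities, which can be eliminated by conditioning on the pooled data. Theorem 1 gives an explicit approximation to the conditional distribution. All selected models may be misspecified, and $d$ may be bounded or diverge.

(b) **The exact scope of the central approximation.** Theorem 2 replaces screening by a necessary and sufficient condition. It needs no growth conditions on the weights. For diverging $d$ it also characterizes when the approximation is conservative.

(c) **The question of SM for the lasso.** Theorem 3 shows that, with a large penalty, their test is conservative for all sparse coefficient vectors if an irrepresentable constant is below 1, and can fail completely if it is above 1. Theorem 4 shows that the test can also fail with their design and their tuning by cross-validation.

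The theory of non-nested likelihood ratios goes back to Vuong (1989). The work closest to ours is that of Shi (2015) and Liao and Shi (2020), who treated the linear and quadratic terms of the likelihood ratio jointly, in fixed and growing dimensions respectively. Theorem 2, part (i), is a two-sample form of this known expansion. Their null hypothesis is that the models fit equally well, which does not follow from $H_0$ when screening fails.

Approximating permutation distributions is a classical idea (Hoeffding, 1952). Under misspecification, Spokoiny and Zhilova (2015) studied the multiplier bootstrap of likelihood ratios, Hemerik et al. (2020) sign-flipped scores and Rinaldo et al. (2019) inference after data splitting. Vesely et al. (2022) reported loss of error control under lasso screening in simulations of a one-sample problem. Gao and Wang (2022) and Peng et al. (2026) compared regression models by using other statistics.

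## 2. Methodology

### 2.1. Preliminaries

The two groups are independent. Group $r\in\{1,2\}$ consists of independent observations with law $P_r$ and is split into two halves of size $n$. The first halves give non-empty active sets $I_1$, $I_2$ and $I_{12}$. For $a\in\{1,2,12\}$ put $d_a=|I_a|$, and let $\Theta_{I_a}$ consist of the parameters that vanish outside $I_a$. Set $d=d_1+d_2+d_{12}$ and $N=2n$.

Write $\ell(z;\theta)=\log f(y|x;\theta)$. Let $L_1$ and $L_2$ be the log-likelihoods of the second halves, let $L_{12}=L_1+L_2$, and let $\hat\theta_a$ maximize $L_a$ over $\Theta_{I_a}$. The statistic and $p$-value of SM are

$$\mathrm{LR}=2\{L_1(\hat\theta_1)+L_2(\hat\theta_2)-L_{12}(\hat\theta_{12})\},\qquad p_{\rm asym}=1-\Psi_w(\mathrm{LR}).$$

Here $\Psi_w$ is the distribution function of a weighted sum of independent $\chi^2_1$-variables, with weights $w$ recalled in Section 3.1.

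Let $Z_1,\dots,Z_N$ be the pooled second-half data. We write $\Pi$ for the distribution function of LR when these data are divided uniformly at random into two groups of size $n$, with the active sets held fixed.

### 2.2. Computation of conditional $p$-values

We keep the statistic and change its reference distribution.

(a) **Pooled fits.** For $r=1,2$, let $\tilde\theta_r$ maximize $L_{12}$ over $\Theta_{I_r}$. With derivatives taken in the coordinates $I_r$, put $s_{ri}=\nabla\ell(Z_i;\tilde\theta_r)$ and $J_r=-\nabla^2L_{12}(\tilde\theta_r)$.

(b) **Coefficients.** Let $b\in\mathbb R^N$ have entries $\ell(Z_i;\tilde\theta_1)-\ell(Z_i;\tilde\theta_2)$, centred to sum to 0. Define

$$\hat\Delta=L_{12}(\tilde\theta_1)+L_{12}(\tilde\theta_2)-2L_{12}(\hat\theta_{12}),\qquad A_{ij}=\frac12\sum_{r=1}^2s_{ri}^TJ_r^{-1}s_{rj}.$$

(c) **$p$-value.** With the data held fixed, let $\hat\Psi$ be the distribution function of

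$$\hat\Delta+b^T\gamma+\gamma^TA\gamma,\qquad\gamma\sim\mathcal N(0,\mathbf I_N),\tag{1}$$

and set $p_{\rm cond}=1-\hat\Psi(\mathrm{LR})$.

Variable (1) is a normal variable plus a weighted sum of at most $d_1+d_2$ non-central $\chi^2_1$-variables, all independent. The algorithm of Davies (1980) therefore evaluates $\hat\Psi$. Only two additional model fits are needed.

## 3. Theory

### 3.1. Set-up and regularity assumptions

All quantities may depend on $n$. The active sets are non-random until Section 3.3. Norms without a subscript are Euclidean or operator norms, and $C$ denotes a positive constant whose value may change.

Let $\mathbb E_a$ be expectation under $P_a$, where $P_{12}=(P_1+P_2)/2$. Let the pseudotrue value $\bar\theta_a$ maximize $\mathbb E_a\ell$ over $\Theta_{I_a}$. We assume that, in the coordinates $I_a$, the expected score at $\bar\theta_a$ vanishes and $H_a=-\mathbb E_a\nabla^2\ell(\cdot\,;\bar\theta_a)$ is positive definite. Put

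$$\ell_a(z;u)=\ell(z;\bar\theta_a+H_a^{-1/2}u),\quad u\in\mathbb R^{d_a},\qquad\psi_a=\nabla\ell_a(\cdot\,;0).$$

Let $S_a$ be the sum of $\psi_a$ over sample $a$, divided by the square root of the size of that sample. Let $\Gamma$ be the covariance matrix of $S=(S_1,S_2,S_{12})$, and set $D=\mathrm{diag}(\mathbf I_{d_1},\mathbf I_{d_2},-\mathbf I_{d_{12}})$.

The matrix $W$ in equation (9) of SM is similar to $D\Gamma^\circ$, where $\Gamma^\circ$ is the covariance matrix of $(\Gamma_{aa}^{-1/2}S_a)_a$. The weights $w_j$ are its eigenvalues. They are bounded, since $\|\Gamma^\circ\|\le3$. Write

$$\mu=\sum_jw_j=d_1+d_2-d_{12},\qquad\tau^2=\sum_jw_j^2.$$

We use the following assumptions, in which $r=1,2$, $a\in\{r,12\}$ and $\mathrm{ave}_r$ is the average over the second half of group $r$.

**(A1)** The eigenvalues of $\mathrm{cov}_r(\psi_a)$ lie in $[1/C,C]$, and $\mathbb E_r\|\psi_a\|^4\le Cd^2$.

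**(A2)** For every fixed $K$, $\ell_a$ is eventually twice continuously differentiable on $\|u\|\le K\sqrt{d/n}$. Uniformly on this ball,

$$\|\mathrm{ave}_r\nabla^2\ell_a(\cdot\,;u)-\mathbb E_r\nabla^2\ell_a(\cdot\,;0)\|=o_p(d^{-1/2}),\qquad\mathrm{ave}_r\|\nabla\ell_a(\cdot\,;u)-\psi_a\|^2=o_p(1).$$

**(A3)** The difference $g$ between the log-densities at any two pseudotrue values satisfies $\mathbb E_r(g-\mathbb E_rg)^4\le\kappa_n\mathrm{var}_r(g)^2<\infty$, where $\kappa_n=o(n)$.

**(A4)** $\|\Gamma_{aa}-\mathbf I\|=o(d^{-1/2})$.

Under $H_0$ and screening, assumption (A3) is void and (A4) follows from the information identity. Theorem 1 does not use (A4). Proposition 3 verifies (A1) and (A2) under coordinatewise conditions of the type that SM adopt from Fan and Peng (2004), and in both of their examples.

### 3.2. Main results

We begin with two auxiliary results obtained by standard methods.

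**Proposition 1.** Suppose that $\|\nabla^2F+\mathbf I\|\le\eta\le\frac12$ on a closed ball with centre 0 and radius greater than $4\|\nabla F(0)\|$. Then $F$ has exactly one stationary point $\hat u$ in the ball. It is a local maximizer, $\|\hat u\|\le2\|\nabla F(0)\|$ and, for every $u$ in the ball,

$$\bigl|2\{F(\hat u)-F(u)\}-\|\nabla F(u)\|^2\bigr|\le14\eta\|\nabla F(u)\|^2.$$

*Proof.* The function is strictly concave, and $F(u)-F(0)\le\|\nabla F(0)\|\|u\|-\|u\|^2/4<0$ on the boundary. This gives existence and uniqueness. With $h=\hat u-u$, Taylor's theorem gives $\|\nabla F(u)-h\|\le\eta\|h\|$ and $|2\{F(\hat u)-F(u)\}-\|h\|^2|\le\eta\|h\|^2$. Both bounds follow. ∎

Assumption (A2) remains true when $K\to\infty$ sufficiently slowly. Proposition 1, applied to the average log-likelihoods, therefore provides local maximizers at standardized distance $O_p(\sqrt{d_a/n})$ from $\bar\theta_a$. When $P_1=P_2$, it does so for the pooled fits as well.

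As in SM, our results concern these maximizers. Formally, each estimator is a symmetric function of its sample that equals the local maximizer with probability tending to 1. In both examples it is the maximum likelihood estimator.

If $Q$ is a polynomial of degree at most 2 in a Gaussian vector, with variance $\sigma^2>0$, then

$$\sup_x\mathbb P(|Q-x|\le t\sigma)\le C\sqrt t,\qquad\mathbb E(Q-\mathbb EQ)^4\le81\sigma^4,\tag{2}$$

with $C$ universal (Carbery and Wright, 2001; Janson, 1997, theorem 5.10). By the first bound, terms of order $o_p(\sigma)$ do not affect approximation by $Q$ in Kolmogorov distance.

The next result is an invariance principle in the manner of Rotar' (1979).

**Proposition 2.** Let $(U_i,V_i)$ be finitely many independent centred random vectors, with $U_i$ real, and let $B$ be symmetric with $\|B\|\le1$. Put $V=\sum_iV_i$, $Q=\sum_iU_i+V^TBV$ and $M=\sum_i\mathbb E\|V_i\|^4$. Define $Q^*$ in the same way from independent centred Gaussian vectors with the same covariances, and let $\sigma^2=\mathrm{var}(Q^*)$. The Kolmogorov distance between $Q$ and $Q^*$ tends to 0 whenever

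$$\sum_i\mathbb EU_i^4+M\|\mathrm{cov}(V)\|^2+M^2=o(\sigma^4).$$

*Proof.* The diagonal part $\sum_iV_i^TBV_i$ has the same mean in both versions and variance at most $3M=o(\sigma^2)$. We may therefore discard it.

Replace the vectors by their Gaussian versions one at a time. At step $i$, the statistic is a term not involving $(U_i,V_i)$ plus

$$Y_i=U_i+2V_i^TBT_i,$$

where $T_i$ is the sum of the current $V_j$, $j\ne i$. Given the other vectors, the first two moments of $Y_i$ are the same in both versions. In either version,

$$\sum_i\mathbb EY_i^2\le\sum_i\mathbb EU_i^2+4\,\mathrm{tr}[\{B\,\mathrm{cov}(V)\}^2]\le2\sigma^2.$$

For fixed $y$, independence gives $\mathbb E(y^TT_i)^4\le3\|y\|^4\{\|\mathrm{cov}(V)\|^2+M\}$. Hence $\sum_i\mathbb EY_i^4=o(\sigma^4)$, and the Cauchy–Schwarz inequality gives $\sum_i\mathbb E|Y_i|^3=o(\sigma^3)$.

For any $\phi$ with three bounded derivatives, Taylor's theorem now yields

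$$\sup_x|\mathbb E\phi\{(Q-x)/\sigma\}-\mathbb E\phi\{(Q^*-x)/\sigma\}|\to0.$$

Smoothing the indicator of a half-line and using (2) completes the proof. ∎

We can now state the main result. Its hypothesis $P_1=P_2$ is $H_0$ together with a common covariate distribution. For marginal models it is just $H_0$. The common law need not belong to the model class.

**Theorem 1.** Let $P_1=P_2$ and let the active sets be arbitrary. Assume (A1)–(A3) and $d^2/n\to0$. Then

(i) $\sup_x|\Pi(x)-\hat\Psi(x)|\to0$ in probability, and

(ii) $\sup_{0<\alpha<1}|\mathbb P(p_{\rm cond}\le\alpha)-\alpha|\to0$.

Part (i) also holds under alternatives, provided that the total variation distance between $P_1$ and $P_2$ is bounded away from 1 and the assumptions hold for two groups with common law $P_{12}$.

*Proof.* Generate the data by drawing $Z_1,\dots,Z_N$ independently from the common law and assigning $Z_i$ to group 1 when $\epsilon_i=1$. Here $\epsilon$ is independent of the $Z_i$ and uniform on the sign vectors with sum 0. Thus $\Pi$ is the conditional distribution function of LR given the $Z_i$. Put $d'=d_1+d_2$.

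*Step 1: expansion at the pooled fits.* Let $\tilde u_r$ be the standardized coordinate of $\tilde\theta_r$, so that $\|\tilde u_r\|^2=O_p(d'/n)$. Put $v_{ri}=N^{-1/2}\nabla\ell_r(Z_i;\tilde u_r)$. Since $\sum_iv_{ri}=0$, the standardized gradient of $L_r/n$ at $\tilde u_r$ is $\pm N^{-1/2}\sum_i\epsilon_iv_{ri}$. Proposition 1 gives

$$2\{L_r(\hat\theta_r)-L_r(\tilde\theta_r)\}=\tfrac12\{1+o_p(d^{-1/2})\}\Bigl\|\sum_i\epsilon_iv_{ri}\Bigr\|^2.$$

By (A2), $\tilde J_r=N^{-1}H_r^{-1/2}J_rH_r^{-1/2}$ is within $o_p(d^{-1/2})$ of $\mathbf I$. Also $A_{ij}=v_i^Tv_j$, where $v_i=2^{-1/2}(\tilde J_1^{-1/2}v_{1i},\tilde J_2^{-1/2}v_{2i})$. Finally, we have the identity

$$2\{L_1(\tilde\theta_1)+L_2(\tilde\theta_2)-L_{12}(\hat\theta_{12})\}=\hat\Delta+b^T\epsilon.$$

Adding these relations gives

$$\mathrm{LR}=\hat\Delta+b^T\epsilon+\{1+o_p(d^{-1/2})\}\,\epsilon^TA\epsilon.\tag{3}$$

*Step 2: size of the coefficients.* By (A1), the expected squared Frobenius distance between $N^{-1}\sum_i\psi_r(Z_i)\psi_r(Z_i)^T$ and $\mathrm{cov}(\psi_r)$ is at most $Cd^2/N\to0$. Use the second part of (A2). With probability tending to 1, the eigenvalues of

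$$N^{-1}\sum_i\nabla\ell_r(Z_i;u)\nabla\ell_r(Z_i;u)^T\tag{4}$$

then lie in $[1/C,C]$ for all $\|u\|\le\|\tilde u_r\|$. Uniformly over the same $u$,

$$\frac1{N^2}\sum_i\|\nabla\ell_r(Z_i;u)\|^4\le\frac8{N^2}\sum_i\|\psi_r(Z_i)\|^4+8\Bigl\{\frac1N\sum_i\|\nabla\ell_r(Z_i;u)-\psi_r(Z_i)\|^2\Bigr\}^2=o_p(1).\tag{5}$$

Consequently $\sum_i\|v_i\|^4=o_p(1)$. With probability tending to 1, we also have $\|A\|\le C$, $\mathrm{tr}(A)\asymp d'$ and $\mathrm{tr}(A^2)\ge\mathrm{tr}(A)^2/d'\ge d'/C$.

Let $g=\ell(\cdot\,;\bar\theta_1)-\ell(\cdot\,;\bar\theta_2)$ and $\nu^2=N\mathrm{var}(g)$. The vector $b$ is obtained by centring $g(Z_i)+e_i$, where

$$e_i=\int_0^1\{\tilde u_1^T\nabla\ell_1(Z_i;t\tilde u_1)-\tilde u_2^T\nabla\ell_2(Z_i;t\tilde u_2)\}\,\mathrm dt.$$

The bounds on (4) and (5) give $\sum_ie_i^2=O_p(d')$ and $\sum_ie_i^4=o_p(d'^2)$. By (A3), the centred values of $g(Z_i)$ have sum of squares $\nu^2\{1+o_p(1)\}$ and sum of fourth powers $\nu^4o_p(1)$. With $\hat\sigma^2=\|b\|^2+2\,\mathrm{tr}(A^2)$, it follows that

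$$\nu^2+d'=O_p(\hat\sigma^2),\qquad\sum_ib_i^4=o_p(\hat\sigma^4).\tag{6}$$

*Step 3: independent signs.* We use a coupling as in Hájek (1960). Draw independent uniform signs $\epsilon_i'$. Obtain $\epsilon$ by reversing $|\sum_i\epsilon_i'|/2$ randomly chosen majority signs. Then $\epsilon$ has the required law, and $\delta=\epsilon-\epsilon'$ is exchangeable with $\mathbb E\|\delta\|^2\le2\sqrt N$.

If $x$ is exchangeable, then $\mathbb E(xx^T)$ is a multiple of the identity on the orthogonal complement of the vector $\mathbf 1$ of ones. Thus

$$\mathbb E(x^TBx)\le\mathrm{tr}(B)\,\mathbb E\|x\|^2/(N-1)$$

for every positive semidefinite $B$ with $B\mathbf 1=0$. Apply this conditionally, with $B=bb^T$ and $B=A$. We obtain $b^T\delta=O_p(N^{-1/4}\|b\|)$ and $\delta^TA\delta=O_p(N^{-1/2}d')$, whereas $\epsilon^TA\epsilon$ and $\epsilon'^TA\epsilon'$ are $O_p(d')$. The last two therefore differ by $O_p(N^{-1/4}d')=o_p(\sqrt{d'})$. Equation (3) becomes

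$$\mathrm{LR}=\hat\Delta+b^T\epsilon'+\epsilon'^TA\epsilon'+o_p(\hat\sigma).$$

By Markov's inequality, the conditional probability that the remainder exceeds $t\hat\sigma$ in modulus tends to 0 in probability for each $t>0$. By (6) and the other bounds in step 2, proposition 2 applies conditionally to $(U_i,V_i)=\epsilon_i'(b_i,v_i)$ with $B=\mathbf I$. Together with (2), this proves part (i).

When $\hat\sigma>0$, $\hat\Psi$ is continuous, so the conditional probability of $p_{\rm cond}\le\alpha$ is within $\sup_x|\Pi(x)-\hat\Psi(x)|$ of $\alpha$. Taking expectations proves part (ii).

*Step 4: alternatives.* We use the two-component case of the contiguity of permutation mixtures (Han and Niles-Weed, 2024). Write $\mathrm dP_1/\mathrm dP_{12}=1+\phi$. Then $|\phi|\le1$, so $t=\mathbb E_{12}\phi^2$ is at most the total variation distance $\mathbb E_{12}|\phi|$.

The randomly ordered pooled sample has density $\mathbb E_\epsilon\prod_i\{1+\epsilon_i\phi(Z_i)\}$ relative to $P_{12}^N$. Expand the product into orthogonal terms and use $\prod_i(1+\epsilon_ix)=(1-x^2)^n$. The second moment of the density is then

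$$\sum_{j=0}^n\binom nj^2\binom{2n}{2j}^{-1}t^{2j}\le\frac1{1-t^2}.$$

Both $\Pi$ and $\hat\Psi$ are symmetric functions of the pooled sample, so the Cauchy–Schwarz inequality transfers part (i) to the alternative. ∎

In particular, $p_{\rm cond}$ differs by $o_p(1)$ from the exhaustive permutation $p$-value, under the null hypothesis and under these alternatives.

We turn to the central approximation. Put $g_r=\ell(\cdot\,;\bar\theta_r)-\ell(\cdot\,;\bar\theta_{12})$ and

$$\Delta=2n\sum_{r=1}^2\mathbb E_rg_r,\qquad\omega^2=4n\sum_{r=1}^2\mathrm{var}_r(g_r).$$

Call $p_{\rm asym}$ *conservative* if $\sup_{0<\alpha<1}\{\mathbb P(p_{\rm asym}\le\alpha)-\alpha\}\to0$.

**Theorem 2.** Let $P_1$, $P_2$ and the active sets be arbitrary. Assume (A1)–(A4) and $d^2/n\to0$.

(i) We have $\tau^2\asymp d$ and $\mathrm{LR}=\mu+\Delta+O_p(\omega+\sqrt d)$. If $d\to\infty$, then
$$(\mathrm{LR}-\mu-\Delta)/\sqrt{2\tau^2+\omega^2}\xrightarrow{D}\mathcal N(0,1).$$

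(ii) We have $\sup_x|\mathbb P(\mathrm{LR}\le x)-\Psi_w(x)|\to0$ if and only if $|\Delta|+\omega=o(\sqrt d)$.

(iii) The $p$-value $p_{\rm asym}$ is conservative if
$$\max(\Delta,0)=o(\sqrt d)\quad\text{and}\quad\omega=o(\sqrt d+|\Delta|).\tag{7}$$
If $d\to\infty$, condition (7) is also necessary.

*Proof.* Write $\Gamma=\Gamma^{(1)}+\Gamma^{(2)}$, separating the contributions of the groups. The only block that can be non-zero in both is the diagonal block of the joint model. With $C$ as in (A1), it follows that

$$\mathrm{tr}\{(D\Gamma)^2\}\ge2\,\mathrm{tr}(D\Gamma^{(1)}D\Gamma^{(2)})\ge d_{12}/(2C^2).$$

Also $\mathrm{tr}\{(D\Gamma)^2\}\ge\mathrm{tr}(D\Gamma)^2/d$ and $\mathrm{tr}(D\Gamma)\ge(d_1+d_2)/C-Cd_{12}$. Use the displayed bound if $d_{12}\ge(d_1+d_2)/(2C^2)$, and the latter bounds otherwise. Since $\|\Gamma\|\le3C$, we obtain $\mathrm{tr}\{(D\Gamma)^2\}\asymp d$.

Let $S_0$ be twice the sum of $g_r-\mathbb E_rg_r$ over the observations of both groups. Proposition 1, with $u=0$, gives

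$$\mathrm{LR}=\Delta+S_0+S^TDS+o_p(\sqrt d).$$

Proposition 2 applies, with $M=O(d^2/n)$ and $\sum_i\mathbb EU_i^4\le\kappa_n\omega^4/n$. We may thus replace $(S_0,S)$ by a centred Gaussian vector $(G_0,G)$ with the same covariance.

The variable

$$R=G_1^T\Gamma_{1,1}^{-1}G_1+G_2^T\Gamma_{2,2}^{-1}G_2-G_{12}^T\Gamma_{12,12}^{-1}G_{12}$$

has distribution function $\Psi_w$. By (A4), its $L^2$-distance from $G^TDG$ is $o(\sqrt d)$. Hence $\tau^2\asymp d$ and

$$\sup_x|\mathbb P(\mathrm{LR}\le x)-\mathbb P(\Delta+G_0+R\le x)|\to0.\tag{8}$$

The approximating variable has mean $\mu+\Delta$ and variance $\sigma^2=\omega^2+2\tau^2$. After diagonalization, its centred version is a normal variable plus $\sum_j\{c_j\gamma_j+w_j(\gamma_j^2-1)\}$, with independent terms and standard normal $\gamma_j$. The $w_j$ are bounded, so each cumulant of order at least 3 is $O(\sigma^2)$. This proves part (i).

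Sufficiency in part (ii) follows from (2) and (8). For necessity, put $X=(R-\mu)/\sqrt{2\tau^2}$ and $Y=X+(\Delta+G_0)/\sqrt{2\tau^2}$. If their Kolmogorov distance tends to 0, then $Y$ is tight. The first bound in (2) shows that its variance is bounded. Its mean is then bounded and, by the second bound, so is its fourth moment. Uniform integrability gives $\mathbb EY\to0$ and $\mathrm{var}(Y)\to1$, which is the stated condition.

Under (7), Chebyshev's inequality gives $\mathbb P(\Delta+G_0>t\sqrt d)\to0$ for every $t>0$. With (2) and (8), this proves sufficiency in part (iii).

For necessity, take any subsequence on which $\sqrt{2\tau^2}/\sigma\to\rho\in[0,1]$ and $\Delta/\sigma\to\delta\in[-\infty,\infty]$. Both LR and $R$ are asymptotically normal. The rejection probability at level $1-\Phi(z)$ therefore tends to $1-\Phi(\rho z-\delta)$. For this to be at most $1-\Phi(z)$ for all real $z$, either $\delta=-\infty$, or $\rho=1$ and $\delta\le0$. Each case implies (7) along the subsequence. ∎

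Under $H_0$ and screening, $\Delta=\omega=0$, and we recover both conclusions of theorem 1 of SM. In the opposite direction, part (i) and the bound $1-\Psi_w(\mu+x)\le2\tau^2/x^2$ for $x>0$ show that

$$p_{\rm asym}\to0\ \text{in probability}\quad\text{if}\quad\Delta/(\omega+\sqrt d)\to\infty.\tag{9}$$

The same argument covers estimated weights that lie in $[-1,1]$ and sum to $\mu$.

### 3.3. Random active sets

Let $\mathcal C_n$ be a class of configurations $(P_1,P_2,I_1,I_2,I_{12})$. Suppose that the hypotheses of one of our results hold along every sequence drawn from these classes. Its conclusion then holds uniformly over $\mathcal C_n$, since otherwise we could select a sequence that violates it.

The two halves of the data are independent. Conditioning on the first half therefore extends the conclusions about $p$-values to any screening procedure whose configuration lies in $\mathcal C_n$ with probability tending to 1. We use this observation throughout Section 4.

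## 4. Examples: differential regression and differential network

### 4.1. Verification of the assumptions

In differential regression, $Y=X^T\beta+e$, with independent $X\sim\mathcal N_p(0,\Sigma)$ and $e\sim\mathcal N(0,\sigma_e^2)$. The variance is always an active parameter. In differential network, $Y\sim\mathcal N(0,\theta^{-1})$ and the diagonal of $\theta$ is always active. The following result is proved in Appendix A.

**Proposition 3.**

(a) Suppose that the eigenvalues of $H_a$ and of the within-group score covariances lie in $[1/C,C]$. At $\bar\theta_a$, let the first partial derivatives of $\ell$ have bounded fourth moments and the second partial derivatives bounded second moments. Let the third partial derivatives be dominated, on a neighbourhood of fixed radius, by functions with bounded second moments. If $d^5/n\to0$, then (A1) and (A2) hold.

(b) In differential regression with $P_1=P_2$ and $d^2/n\to0$, (A1)–(A4) hold for arbitrary $p$, $\beta$, $\sigma_e^2>0$, non-singular $\Sigma$ and active sets.

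(c) In differential network with $P_1=P_2$ and $d^2/n\to0$, (A1)–(A3) hold if the Kullback–Leibler divergences $\mathrm{KL}\{P_1\,\|\,\mathcal N(0,\bar\theta_a^{-1})\}$ are bounded.

Combining part (b) with theorem 1 and Section 3.3 gives a result that needs no sparsity of $\beta$ and no bounds on the spectrum of $\Sigma$.

**Corollary 1.** In differential regression with $P_1=P_2$, use any screening procedure for which $d\le\bar d_n$, where $\bar d_n=o(\sqrt n)$ is non-random. Then

$$\sup_{p,\beta,\sigma_e^2,\Sigma}\ \sup_{0<\alpha<1}|\mathbb P(p_{\rm cond}\le\alpha)-\alpha|\to0.$$

### 4.2. The central approximation after lasso screening

From now on consider differential regression with $P_1=P_2$ and true noise variance 1. Let $K_a$ be the minimum of $(x-\beta)^T\Sigma(x-\beta)$ over coefficient vectors $x$ supported on $I_a$. Let $\rho_r$ be the correlation between the population residuals of models $r$ and 12.

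Up to a constant, $g_r$ is half the difference of the squared standardized residuals, so its variance is $1-\rho_r^2$. This is at most the mean-squared difference of the two residuals, because their variances are at least 1. Hence

$$\Delta=n\sum_r\log\frac{1+K_{12}}{1+K_r},\qquad\omega^2=4n\sum_r(1-\rho_r^2)\le8n\sum_r(K_r+K_{12}).\tag{10}$$

If $I_r\subset I_{12}$, then $\rho_r^2=(1+K_{12})/(1+K_r)$. Since $1-x\le-\log x$,

$$\Delta\le0\quad\text{and}\quad\omega^2\le4|\Delta|\qquad\text{if }I_1\cup I_2\subset I_{12}.\tag{11}$$

In particular, adding $I_1\cup I_2$ to the joint active set makes $p_{\rm asym}$ conservative whenever $d\to\infty$ and $d^2/n\to0$.

We now study the unmodified procedure. On a first-half sample of size $m\in\{n,2n\}$, it selects the support of a minimizer $\hat\beta$ of

$$\|\mathbf Y-\mathbf Xx\|^2/(2m)+\lambda\|x\|_1.$$

SM also cap the support size at $\lceil m/5\rceil$. In the results below, this cap is inactive with probability tending to 1. Define the irrepresentable constant (compare Zhao and Yu (2006))

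$$\varrho_s(\Sigma)=\max_{|B|\le s,\ j\notin B}\|\Sigma_{BB}^{-1}\Sigma_{Bj}\|_1.$$

**Theorem 3.** Let $\Sigma$ have unit diagonal and eigenvalues in $[1/C_0,C_0]$. Suppose that $s\ge1$, $p\to\infty$ and $s^2\log(p)/n\to0$. Use $\lambda=\lambda_m=c\sqrt{\log(p)/m}$, with $c$ fixed, and let $\varrho$ be a constant.

(i) If $\varrho_s(\Sigma)\le\varrho<1$ and $c\ge9(1+\varrho)/(1-\varrho)$, then $p_{\rm asym}$ is conservative uniformly over all $\beta$ with at most $s$ non-zero entries.

(ii) If $s$ is fixed and $\varrho_{s-1}(\Sigma)\ge\varrho>1$, then, for every sufficiently large $c$, there is a sequence of vectors $\beta$ with at most $s$ non-zero entries for which $p_{\rm asym}\to0$ in probability.

The proof is in Appendix B.

The simulations of SM use $\Sigma_{jj'}=2^{-|j-j'|}$. For this design, the regression of a predictor on any set of others involves only its nearest neighbour on each side. If their correlations with it are $x,y\le\frac12$, the coefficients are non-negative and sum to $(x+y)/(1+xy)\le0.8$. Part (i) therefore applies. The next result, proved in Appendix C, shows that the penalty chosen by cross-validation is too small to give this protection.

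**Theorem 4.** Let $\Sigma_{jj'}=2^{-|j-j'|}$ and $p\asymp n$, with $n$ a multiple of 10. For each of the three first-half samples, choose $\lambda\in\{1/n,2/n,\dots,1\}$ to minimize the tenfold cross-validated squared error. Put

$$k=\lfloor p^{1/6}\rfloor,\qquad\lambda_m^*=\sqrt{\frac{50\log p}{27m}},\qquad\beta_j=\begin{cases}k^{-1/2},&j=1,3,\dots,2k+1,\\-\lambda_n^*/20,&j=2,4,\dots,2k,\\0,&j>2k+1.\end{cases}$$

Then $d=O_p(n^{1/6})$ and $p_{\rm asym}\to0$ in probability, whereas $p_{\rm cond}$ is asymptotically uniform.

The sparsity condition $d^5/n\to0$ of SM holds in probability in this example, so the failure is caused by imperfect screening. Taking the median over a fixed number of splits does not remove it.

## 5. Discussion

The restricted likelihood ratio can be calibrated analytically without screening, at the cost of two extra fits. Its central approximation depends on a balance between the approximation errors of the three selected models. The lasso with a large penalty tilts this balance in the safe direction when the irrepresentable constant is below 1, but cross-validation need not do so.

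Some limitations remain. Theorem 1 shares with the permutation test the requirement of a common covariate distribution; theorem 2 does not. We have not optimized the condition $d^2/n\to0$, and weaker conditions are known for particular correctly specified models (Portnoy, 1988; Chardon et al., 2026). Theorem 3 leaves the boundary $\varrho=1$ open. Finally, our results are asymptotic. The divergence established in theorem 4 is slow and does not conflict with the simulations of SM.

## Appendix A: Proof of proposition 3

Throughout, $\|u\|\le K\sqrt{d/n}$. The assumptions are invariant under rotations of $u$, so we may use any linear coordinates in which the expected Hessian is $-\mathbf I$.

(a) Standardization changes norms by bounded factors, which gives (A1). Let $M(z)$ be the Euclidean norm of the array of dominating functions, so that $\mathbb E_rM^2\le Cd^3$. Using Frobenius norms, the first quantity in (A2) is at most

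$$O_p(d/\sqrt n)+C\,\mathrm{ave}_r(M)\|u\|=O_p(d^2/\sqrt n)=o_p(d^{-1/2}).$$

By Taylor's theorem, the second is $O_p(d^2)\|u\|^2+O_p(d^3)\|u\|^4=o_p(1)$.

(b) Let $x$ be the whitened active predictors and $\varepsilon$ the standardized population residual. Whatever the active set, $(x,\varepsilon)$ is standard normal. With $u=(v,t)$ and $\vartheta=1+\sqrt2\,t$,

$$\ell_a=\text{constant}-\tfrac12\log\vartheta-(\varepsilon-x^Tv)^2/(2\vartheta).$$

The expected Hessian at 0 is $-\mathbf I$, and $\psi_a=(\varepsilon x,(\varepsilon^2-1)/\sqrt2)$ has identity covariance. With (2), this gives (A1), (A3) and (A4).

The sample second-moment matrix of $(x,\varepsilon)$ is within $O_p(\sqrt{d/n})$ of $\mathbf I$ (Vershynin, 2018, theorem 4.6.1). The Hessian has blocks

$$-xx^T/\vartheta,\qquad-\sqrt2(\varepsilon-x^Tv)x/\vartheta^2,\qquad\vartheta^{-2}-2(\varepsilon-x^Tv)^2/\vartheta^3.$$

Its average is therefore within $O_p(\sqrt{d/n})=o_p(d^{-1/2})$ of $-\mathbf I$. Moreover,

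$$\|\nabla\ell_a(\cdot\,;u)-\psi_a\|\le C(1+|\varepsilon|+\|x\|)\{|x^Tv|+|t|(1+|\varepsilon|)\}.$$

The sample maximum of the squared first factor is $O_p(d+\log n)$. The mean square of the second is $O_p(d/n)$, uniformly in $u$. This proves (A2).

(c) Let $y=\bar\theta_a^{1/2}Y$ have covariance $\Lambda$, with eigenvalues $\nu_j$. The divergence equals $\frac12\sum_j(\nu_j-1-\log\nu_j)$, so $\nu_j\in[1/C,C]$.

Write $\theta=\bar\theta_a^{1/2}(\mathbf I+\sqrt2U)\bar\theta_a^{1/2}$, where $U$ ranges over a $d_a$-dimensional space of symmetric matrices with the Frobenius norm. Then

$$\ell_a=\text{constant}+\tfrac12\log\det(\mathbf I+\sqrt2U)-y^TUy/\sqrt2.$$

The score in a unit direction $V$ has variance $\mathrm{tr}\{(V\Lambda)^2\}\in[C^{-2},C^2]$. With (2), this gives (A1) and (A3). The Hessian is the non-random quadratic form $-\mathrm{tr}[\{(\mathbf I+\sqrt2U)^{-1}V\}^2]$, which is within $O(\sqrt{d/n})$ of $-\mathbf I$. Both parts of (A2) follow. ∎

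## Appendix B: Proof of theorem 3

For a sample of size $m$, put $h=\hat\beta-\beta$, $\hat\Sigma=\mathbf X^T\mathbf X/m$ and $\xi=\mathbf X^T\mathbf e/m$. The lasso optimality conditions are $\hat\Sigma h=\xi-\lambda z$, where $z$ is a subgradient of $\|\cdot\|_1$ at $\hat\beta$. Equivalently,

$$\Sigma h=\tilde\xi-\lambda z,\qquad\tilde\xi=\xi+(\Sigma-\hat\Sigma)h.\tag{12}$$

Bernstein's inequality and a union bound give

$$\eta:=\max_{j,j'}|\hat\Sigma_{jj'}-\Sigma_{jj'}|=O_p\{\sqrt{\log(p)/m}\}.$$

Conditioning on $\mathbf e$ shows that $\xi=\{1+o_p(1)\}\zeta/\sqrt m$, where $\zeta\sim\mathcal N(0,\Sigma)$ and the factor in braces is scalar. Also $\|\zeta\|_\infty\le\sqrt{2\log p}$ with probability tending to 1. These statements do not involve $\beta$.

The following lemma uses the cone argument of Bickel et al. (2009).

**Lemma 1.** Fix $q<1$ and $M$, and suppose that $\|\xi\|_\infty\le M\lambda$. Let a set $T$ of size at most $t$ contain the support of $\beta$ and every $j$ with $|\xi_j|>q\lambda$. If $t\eta$ is sufficiently small, then

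$$\|h\|\le C\lambda\sqrt t,\qquad\|\tilde\xi-\xi\|_\infty\le Ct\eta\lambda,\qquad|\mathrm{supp}(\hat\beta)|\le Ct.$$

The constants depend only on $q$, $M$ and $C_0$.

*Proof.* We have

$$0\le h^T\hat\Sigma h\le(M+1)\lambda\|h_T\|_1-(1-q)\lambda\|h_{T^c}\|_1.$$

Thus $\|h\|_1\le C\sqrt t\|h\|$ and $\|h\|^2/C_0\le(M+1)\lambda\sqrt t\|h\|+Ct\eta\|h\|^2$. This gives the first two bounds. Each selected $j\notin T$ has $|(\Sigma h)_j|\ge(1-q)\lambda/2$, which gives the third. ∎

In both parts of the theorem we may assume that $c\ge3$. Put $q=1.5/c$. By lemma 1, with probability tending to 1 uniformly in $\beta$, all three fits satisfy

$$\|\tilde\xi\|_\infty\le q\lambda,\qquad\|h\|\le C\lambda\sqrt s,\qquad|\mathrm{supp}(\hat\beta)|\le Cs,$$

with $C$ independent of $c$. We work on this event. On it, $d^2/n\to0$ and $K_a\le h^T\Sigma h\to0$.

*Part (i).* Noiseless lasso paths are monotone when the inverse Gram matrix is diagonally dominant (Efron et al., 2004; Duan et al., 2011). We need a version that compares fits on different samples.

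By (12), $v=-\Sigma h$ satisfies

$$|v_j|\le(1+q)\lambda\ \text{ for all }j,\qquad\mathrm{sgn}(\hat\beta_j)v_j\ge(1-q)\lambda\ \text{ if }\hat\beta_j\ne0.\tag{13}$$

Let $B=\mathrm{supp}(\beta)$ and $\kappa=1-q-\varrho(1+q)>0$. Let $x$ agree with $h$ outside $B$ and satisfy $(\Sigma x)_B=0$. Then $\|x_B\|_1\le\varrho\|h_{B^c}\|_1$, and

$$0\le x^T\Sigma x=x^T\Sigma h=-x^Tv\le-\kappa\lambda\|h_{B^c}\|_1.$$

All three supports therefore lie in $B$. For any $U\subset B$, the matrix $\Omega=\Sigma_{UU}^{-1}$ satisfies

$$\sum_{i\ne j}|\Omega_{ji}|\le\varrho\,\Omega_{jj},\tag{14}$$

because the ratios $-\Omega_{ji}/\Omega_{jj}$ are regression coefficients.

Let unprimed quantities refer to one group and primed quantities to the pooled sample, so that $\lambda'=\lambda/\sqrt2$. Put $M_\pm=\lambda-\lambda'\pm q(\lambda+\lambda')$. Since $\frac16<(\sqrt2-1)/(\sqrt2+1)$, the condition on $c$ gives $M_->\varrho M_+$. With $U=B$ and $y=(v-v')_B$, we have $(\hat\beta'-\hat\beta)_B=\Omega y$.

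Suppose that $y\ne0$ and take a coordinate of largest modulus, say $y_j>0$. By (14), $\hat\beta_j'>\hat\beta_j$. Hence $\hat\beta_j'>0$ or $\hat\beta_j<0$, and in either case (13) gives $y_j\le M_+$. The negative case is symmetric, so $\|y\|_\infty\le M_+$.

Now take any $j$ with $\hat\beta_j>0$. By (13), $y_j\ge M_-$, and so

$$\hat\beta_j'-\hat\beta_j\ge\Omega_{jj}(M_--\varrho M_+)>0.$$

Negative coefficients are treated symmetrically. Thus $I_1\cup I_2\subset I_{12}$.

Finally take $U=\mathrm{supp}(\hat\beta')$. The population regression on $U$ has coefficients $\bar\beta=\hat\beta_U'+\Omega v_U'$. By (13) and (14), $|\bar\beta_j|\ge\kappa\lambda'\Omega_{jj}$. Dropping predictor $j$ raises the residual variance by $\bar\beta_j^2/\Omega_{jj}\ge\kappa^2\lambda'^2$, since $\Omega_{jj}\ge1$.

By (10), either the three active sets coincide and $\Delta=0$, or $\Delta\le-\log(p)/C$. In both cases (11) implies (7), and theorem 2 completes the proof.

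*Part (ii).* Choose $B$ with $|B|\le s-1$, an index $j_0\notin B$ and a sign vector $\varsigma$ such that $\Sigma_{j_0B}\Sigma_{BB}^{-1}\varsigma\ge\varrho$. Let $h^0$ minimize

$$\tfrac12x^T\Sigma x+\varsigma^Tx_B+\|x_{B^c}\|_1.$$

Then $\Sigma h^0=-z^0$, where $z_B^0=\varsigma$ and $z^0_{B^c}$ is a subgradient of $\|\cdot\|_1$ at $h^0_{B^c}$. Since $(h^0)^T\Sigma h^0\le\|h_B^0\|_1$, both $\|h^0\|$ and $\|z^0\|$ are bounded. Thus $h^0$ has a bounded number of non-zero entries.

Let $x_{j_0}=1$ and $x_B=-\Sigma_{BB}^{-1}\Sigma_{Bj_0}$, with zeros elsewhere. Then $(\Sigma x)_B=0$ and $x^T\Sigma x\le1$, so

$$\varrho-1\le-x^Tz^0=x^T\Sigma h^0\le C\|h^0_{B^c}\|.$$

After reversing $\varsigma$ if necessary, some $j\notin B$ has $h_j^0\ge\kappa$, for a constant $\kappa>0$. Fix a small $\nu\in(0,\kappa/5]$ and set

$$\beta_B=\varsigma,\qquad\beta_j=-\lambda_{2n}(h_j^0+\nu),$$

with zeros elsewhere.

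For any of the three fits, $\delta=h/\lambda-h^0$ has a bounded number of non-zero entries, and

$$\Sigma\delta=\tilde\xi/\lambda-(z-z^0).\tag{15}$$

We have $z_B=z_B^0$ because $\|h\|\to0$. For $i\notin B\cup\{j\}$, monotonicity of subgradients gives $\delta_i(z_i-z_i^0)\ge0$. Further, $\delta_j=\hat\beta_j/\lambda-\pi$, where $\pi=h_j^0+\beta_j/\lambda$, and $\hat\beta_j(1-z_j)\le0$. Multiplying (15) by $\delta^T$ therefore gives

$$\|\delta\|^2/C_0\le Cq\|\delta\|-\pi(1-z_j).\tag{16}$$

For a group fit, $\pi\ge0.15\kappa$. Thus $\|\delta\|\le Cq$, and $\hat\beta_j>0$ when $c$ is large.

For the pooled fit, $\pi=-\nu$. Equations (15) and (16) give $1-z_j\le C(q+\sqrt\nu)$. This is less than 2 if $\nu$ is small and $c$ is large, so $\hat\beta_j\ge0$. If $\hat\beta_j>0$, then $z_j=1$ and (16) gives $\nu<\delta_j\le Cq$, which is false for large $c$. Hence the pooled fit misses $j$.

We conclude that $K_1=K_2=0$ and $K_{12}\asymp\log(p)/n$. By (10), $\Delta\asymp\log p$ and $\omega^2=O(\log p)$, while $d$ is bounded. Statement (9) applies. ∎

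## Appendix C: Proof of theorem 4

We keep the notation of Appendix B, with $C_0=3$. Call the odd indices up to $2k+1$ *strong* and the even indices up to $2k$ *weak*. For this design,

$$x^T\Sigma^{-1}x=x_1^2+\tfrac43\sum_{j\ge2}(x_j-\tfrac12x_{j-1})^2,\qquad0.6(\Sigma^{-1}x)_j=x_j-0.4(x_{j-1}+x_{j+1})\quad(1<j<p).\tag{17}$$

*Step 1: counting large noise coordinates.* For fixed $0<x<\sqrt2$,

$$|\{j:|\zeta_j|>x\sqrt{\log p}\}|=p^{1-x^2/2+o_p(1)}.$$

The upper bound is Markov's inequality. For the lower bound, use the autoregressive representation of $\zeta$. It shows that the coordinates at multiples of $\lceil\log p\rceil$ differ uniformly by $o_p(1)$ from independent standard normal variables, to which binomial concentration applies.

Fix $m\in\{n,2n\}$ and write $\lambda^*=\lambda_m^*$. In a training sample of size $0.9m$, the number of $j$ with $|\xi_j|>y\lambda^*$ is thus $o_p(k)$ for fixed $y>1$, and of larger order than $k$ for fixed $y<1$. In the full sample of size $m$, it is $o_p(k)$ for fixed $y>\sqrt{0.9}$. In all these samples, $\|\xi\|_\infty\le2\lambda^*$ and $\|\hat\Sigma\|\le C$ with probability tending to 1, the latter because $p\asymp n$.

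*Step 2: risk of a training fit.* Put $\mathcal R(\lambda)=h^T\Sigma h$. Fix a small $\varepsilon>0$ and a large $M$.

For $\lambda\le(1-\varepsilon)\lambda^*$, use $|(\hat\Sigma h)_j|\ge|\xi_j|-\lambda$ and step 1 with $y=1-\varepsilon/2$. They show that $\mathcal R(\lambda)/(k\lambda^{*2})\to\infty$ in probability, uniformly on this range.

For $\lambda\ge M\lambda^*$ there are two cases. If every strong index is selected, then $|(\hat\Sigma h)_j|\ge(M-2)\lambda^*$ at each of them. Otherwise $\|h\|^2\ge1/k$, which is of larger order than $k\lambda^{*2}$. In both cases $\mathcal R(\lambda)\ge(M-2)^2k\lambda^{*2}/C$ for large $n$, with $C$ independent of $M$.

We claim that, uniformly for $(1+\varepsilon)\lambda^*\le\lambda\le M\lambda^*$,

$$\mathcal R(\lambda)=0.6k(\lambda^2+\beta_2^2)+o_p(k\lambda^{*2}).\tag{18}$$

Let $T=\{1,\dots,3k\}\cup\{j:|\xi_j|>(1+\varepsilon/2)\lambda^*\}$. By step 1, $|T|=3k+o_p(k)$ and

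$$\|\xi_T\|^2=O_p(k/n)+o_p(k\lambda^{*2})=o_p(k\lambda^{*2}).$$

Lemma 1, with $q=(1+\varepsilon/2)/(1+\varepsilon)$, gives $\|\tilde\xi-\xi\|_\infty=o_p(\lambda^*)$ and $\|h\|=o_p(k^{-1/2})$. Hence $z_j=1$ at every strong index, with probability tending to 1.

Define $z_j^0=1$ at strong indices, $z_j^0=0.8+0.6\beta_j/\lambda$ at weak indices and $z_j^0=2^{2k+1-j}$ for $j>2k+1$. All these entries lie in $[0,1]$. Put $h^0=-\Sigma^{-1}z^0$ and $\delta=h/\lambda-h^0$, so that (15) holds.

By (17), $\delta_j=\hat\beta_j/\lambda$ at every index that is not strong. Thus $\delta_j(z_j-z_j^0)\ge(1-z_j^0)|\delta_j|$ for all $j$. Outside $T$, we have $|\tilde\xi_j|/\lambda\le q+o_p(1)$ and $z_j^0\le2^{-k}$. With probability tending to 1, multiplying (15) by $\delta^T$ therefore gives

$$\delta^T\Sigma\delta\le\|\delta\|\,\|\tilde\xi_T\|/\lambda,$$

so $\|\delta\|=o_p(\sqrt k)$. Equation (17) also gives $(h^0)^T\Sigma h^0=1+0.6k(1+\beta_2^2/\lambda^2)$. This proves (18).

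*Step 3: the cross-validated penalty.* Up to a term free of $\lambda$, the validation error in a fold is the average of $(X^Th)^2-2eX^Th$ over $m/10$ observations that are independent of $h$. Apply Bernstein's inequality conditionally, with a union bound over the grid. Uniformly in $\lambda$, this average is

$$\mathcal R+O_p\{(\mathcal R+\sqrt{\mathcal R})\sqrt{\log(n)/n}\}.$$

On the three ranges of step 2, $\mathcal R$ is at least of order $k\log(n)/n$, so the average is $\mathcal R\{1+o_p(1)\}$.

Take $M$ large. With probability tending to 1, the grid point nearest to $(1+2\varepsilon)\lambda^*$ then has smaller error, in every fold, than each grid point outside $[(1-\varepsilon)\lambda^*,(1+3\varepsilon)\lambda^*]$. Since $\varepsilon$ is arbitrary, the chosen penalty satisfies $\hat\lambda/\lambda_m^*\to1$ in probability.

*Step 4: the selected sets.* Apply lemma 1 to the full sample, with $\lambda=\hat\lambda$, $q=0.97$ and $t=3k$. With probability tending to 1, $d\le Ck$ and all strong coefficients have positive estimates.

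By (12) and (17), uniformly over weak $j$,

$$0.6\hat\beta_j/\hat\lambda+z_j=0.8-0.03\sqrt{m/n}+V_j+o_p(1),\qquad V_j=\frac{0.6(\Sigma^{-1}\zeta)_j}{\lambda_m^*\sqrt m}.$$

The left-hand side exceeds 1 in modulus exactly when $j$ is selected. With probability tending to 1, a group fit therefore selects every weak $j$ with $V_j>0.231$, and the pooled fit selects none with $|V_j|\le0.24$.

Because $\Sigma^{-1}$ is tridiagonal, the $V_j$ within each sample are independent centred normal variables with variance $0.324/\log p$. Thus $\mathbb P(V_j>x)=p^{-x^2/0.648+o(1)}$ for fixed $x>0$.

Let $N_a$ be the number of weak indices in $I_a$. Note that $0.231^2/0.648<0.083$ and $0.24^2/0.648>0.088$. Binomial concentration and Markov's inequality give, with probability tending to 1,

$$N_1,N_2\ge kp^{-0.083},\qquad N_{12}\le kp^{-0.088}.$$

For weak $j$, the residual $X_j-0.4(X_{j-1}+X_{j+1})$ has variance 0.6 and is independent of all other predictors. Consequently $K_a=0.6\beta_2^2(k-N_a)\to0$. Equation (10) now yields

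$$\Delta\ge kp^{-0.083}\log(p)/C,\qquad\omega+\sqrt d\le C\sqrt{k\log p}.$$

Since $\sqrt k\asymp p^{1/12}$ and $1/12>0.083$, statement (9) shows that $p_{\rm asym}\to0$ in probability. The assertion about $p_{\rm cond}$ follows from theorem 1, proposition 3 and Section 3.3. ∎
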